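\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Latency and timeliness in satellite rings and grids with fixed-length packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-hop satellite networks are often analyzed as networks of M/M/1 queues, where the queueing delay grows linearly with the number of hops. Status updates, however, usually have a fixed length, and then no product form is available. We consider first come first served links of equal rate with infinite buffers, fixed-length packets, and independent Poisson flows that may enter and leave at any satellite. We prove that, in a chain or ring with all link utilizations at most $\rho<1$, the end-to-end queueing delay averaged over all packets is bounded by a constant that depends only on $\rho$. The number of satellites, the route lengths and the traffic matrix are arbitrary. In a two-dimensional grid with dimension-order routing, the same average grows at most logarithmically with the size, and it is bounded for uniform traffic on shortest routes. The queueing part of the Age of Information, weighted by the flow rates, obeys the same bounds up to a factor logarithmic in the inverse update rate.
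\end{abstract}

\section{Introduction}

In a Low Earth Orbit constellation, a status update may cross many inter-satellite links before it reaches a ground station. Each satellite on the way adds traffic from its own coverage area and removes the traffic that has arrived. The satellites of one orbital plane form a ring, and the links between planes complete a grid. A basic design question is whether such a network can be run at a fixed utilization as it grows, without the queues spoiling the latency and the Age of Information (AoI) \cite{Kaul}.

Soret, Ravikanti and Popovski \cite{Soret} studied this question with M/M/1 queues in series, and \cite{Chiariotti} added cross traffic that leaves along the route. In that model a packet waits on average $\rho/(1-\rho)$ transmission times at every link of utilization $\rho$ \cite{Kelly}. Accordingly, the best utilization found in \cite{Soret} falls as hops are added. The model draws a new transmission time at every hop. A position report has a fixed length, so on identical links its transmission time never changes. The internal traffic is then no longer Poisson, and each queue depends on everything upstream of it.

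Several cases of the fixed-length problem are understood. If all packets leave at the last node, the total queueing delay is that of one M/D/1 queue \cite{Neely}. Exponential servers give an upper bound for Markovian routing, where the next link of a packet does not depend on its past \cite{Stamoulis,HBW}, and for rooted trees \cite{Mitz}. Harchol-Balter and Wolfe showed that this comparison can fail for general routes \cite{HBW}; see \cite{HB} for light traffic. For uniformly random destinations on arrays, Leighton \cite{Leighton} and Kahale and Leighton \cite{KL} proved that the expected queueing delay is bounded independently of the size. These are the results closest to ours. For general traffic, rings are stable under regulated inputs \cite{TG}, and stochastic network calculus gives bounds for chains that depend on the whole upstream network \cite{BNS}. Worst-case bounds that hold for every topology need a utilization of the order of the inverse hop count \cite{CLB}. We know of no earlier bound that is independent of both the size and the traffic matrix at every utilization below one.

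We prove such a bound for chains and rings with First Come First Served (FCFS) links of equal rate and Poisson flows. Averaged over all packets, the waiting time on the \emph{whole route} is at most a constant $C(\rho)$. The M/M/1 model can therefore underestimate the average latency by at most an additive constant. When the links are equally loaded and the routes are long, it overestimates it by an amount proportional to the number of hops. For grids with dimension-order routing we lose at most a logarithmic factor.

The proof traces busy periods backwards from a delayed packet and counts each interfering packet once. This device is borrowed from delay-sequence arguments \cite{Leighton,KL} and from the principle of paying multiplexing only once \cite{BNS}. We add two steps. The first is a stopping rule, which charges a large delay either to a local Poisson fluctuation or to nearby waiting by packets with longer routes. The second removes the flows in thin layers, starting with those that reach furthest, so that the charges add up to a bounded factor.

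The model is described in Section~\ref{sec:model}. Section~\ref{sec:ring} treats one orbital plane, Section~\ref{sec:grid} extends the analysis to the grid, and Section~\ref{sec:conclusions} lists what remains open.

\section{Setting up the model}\label{sec:model}

Every link transmits a packet in one unit of time, without errors, and has an infinite FCFS buffer and an arbitrary fixed propagation delay. Simultaneous arrivals are ordered by a fixed ranking of the inputs. A \emph{chain} has links $1,\dots,K$ in series. In a \emph{ring}, link $K$ is followed by link $1$. In a \emph{grid}, the satellites form a rectangular array, and each row and each column carries two rings, one in each direction.

There are finitely many flows. Flow $f$ generates packets as a Poisson process of rate $\lambda_f$, independently of the others, and $\Lambda=\sum_f\lambda_f$. In a chain or ring, its route is a fixed sequence of consecutive links, none used twice. In a grid, it is such a sequence in a row ring followed by one in a column ring, and either part may be empty. The flows using any one link have total rate at most $\rho<1$.

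We call the network \emph{stable} if it returns to the empty state in finite mean time. It is then regenerative and has a steady state. Let $d_f$ be the total transmission and propagation time of flow $f$, and $W_f$ its mean total waiting time. The mean latency of the flow is $d_f+W_f$, and the average queueing delay is
\begin{equation}
\bar W=\frac1\Lambda\sum_f\lambda_fW_f .
\end{equation}
The AoI of a flow is the time since its last delivered packet was generated. Its time average is $\bar\Delta_f$, which would equal $d_f+1/\lambda_f$ without queueing.

Throughout, $C$ denotes constants that depend only on $\rho$, and
\begin{equation}
\eps=\frac{1-\rho}{8},\qquad \theta=\frac1{1+\eps}.
\end{equation}

A \emph{probe} is one extra packet added to a flow at a given time. By the Mecke formula \cite[Thm.~4.1]{LP}, the expected total waiting of flow $f$ is $\lambda_f$ times the time integral of the expected waiting of a probe. The next lemma lets us compute this waiting in the network without the probe.

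\begin{lemma}\label{lem:probe}
Until a probe starts transmission on a link of its route, that link transmits exactly as it would without the probe.
\end{lemma}
\begin{IEEEproof}
On the first link this follows from causality and FCFS. On a later link of the same ring, a packet ahead of the probe was ahead on the previous link, or is newly generated, or comes from a row that the probe does not affect. When the probe turns into a column ring, the only input of that ring it can have affected is its own last row link. Hence no earlier input of the column has changed. Induction along the route completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:steady}
Let $Q(u)$ be the number of waiting packets. Suppose that, from some finite and possibly random initial population, $\E\int_0^{\T}Q(u)\,du\le B\T$ for all $\T$. Then the network is stable and $\sum_f\lambda_fW_f\le B$.
\end{lemma}
\begin{IEEEproof}
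The number of packets in transmission or propagation is bounded. By Fatou's lemma, the population almost surely returns below some finite level at arbitrarily late times. From a population of at most $q$, the network empties if no packet is generated during a time that depends only on $q$ and the network. So it empties almost surely, and by Markov's inequality it is empty for a positive expected fraction of the time. Each regeneration cycle has mean empty time $1/\Lambda$, so the mean cycle length is finite. The renewal-reward theorem, Fatou's lemma and Little's law give the bound.
\end{IEEEproof}

We also use a consequence of the Vitali covering lemma.

\begin{lemma}\label{lem:cover}
Let $g\ge0$, let $\kappa>0$, and let $H$ be positive and bounded on a set $E\subset\mathbb R$. If $\int_{t-2H(t)}^{t+2H(t)}g\ge\kappa H(t)^2$ for all $t\in E$, then $H\mathbf 1_E$ is dominated by a function with integral at most $24\kappa^{-1}\int g$.
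\end{lemma}
\begin{IEEEproof}
Select countably many disjoint intervals $[t_j-2H_j,t_j+2H_j]$, with $H_j=H(t_j)$, such that the interval of each $t\in E$ meets a selected one with $H(t)\le2H_j$. Then $|t-t_j|\le6H_j$. The function $\sum_j2H_j\mathbf 1\{|t-t_j|\le6H_j\}$ has integral $24\sum_jH_j^2\le24\kappa^{-1}\int g$.
\end{IEEEproof}

\section{Latency and age with traffic in one orbital plane}\label{sec:ring}

\begin{theorem}\label{thm:ring}
Every chain or ring of Section~\ref{sec:model} is stable and satisfies $\bar W\le C$, where $C$ depends only on $\rho$.
\end{theorem}

We work with finitely many packets, by switching the sources on only during $[0,\T]$. We give each link its own clock, shifted so that \emph{a packet arrives at link $k+1$ at the local time at which it starts on link $k$}. Local time then advances for a packet only while it waits. All times in the proof are local. Packets that share consecutive links cross them in the same order.

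Links are indexed by all the integers. A chain is padded with unused links. A ring is unrolled, so that link $k+K$ is a copy of link $k$, and each packet has one copy in each lap. An event at time $u$ on link $k$ appears on link $k+K$ at time $u-P$, where $P>0$ is the transmission and propagation time of a lap. For an interval $I$ of links, $m(I)$ is the total rate entering at the links of $I$, counted once in each lap.

\subsection{Counting the entering packets}

A \emph{staircase} on $I=[x,b]$ is a sequence of times $\nu_x\le\dots\le\nu_{b+1}$. Its duration is $|\nu|=\nu_{b+1}-\nu_x$. It \emph{catches} a packet if some copy enters at a link of $I$, at a time in $[\nu_k,\nu_{k+1})$ for some link $k\in I$ on the route of that copy. Let $N(\nu)$ be the number of distinct packets caught, and define
\begin{equation}\label{eq:Z}
Z_I(t)=\sup\big(N(\nu)-\rho|\nu|-\eps H\big)\ge0 .
\end{equation}
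The supremum is over all $H\ge0$ and all staircases on $I$ with times in $[t-2H,t+2H]$.

\begin{lemma}\label{lem:noise}
For Poisson entries, $\E[Z_I(t)^2]\le C(1+m(I))^2$. The same holds with $\eps/2$ in place of $\eps$ in \eqref{eq:Z}.
\end{lemma}
\begin{IEEEproof}
Take $t=0$ and $\gamma=\eps/16$. Split $I$ greedily into $q\le1+m(I)/\gamma$ segments, such that the rate entering a segment after its first link is at most $\gamma$. The flows meeting one segment have total rate at most $\rho+\gamma\le1$.

Let $h=\lceil H\rceil$, and let $n_0\le\dots\le n_q$ be the integer parts of the staircase times at the segment boundaries. For some $l$, each caught packet belongs to a flow meeting segment $l$ and enters during $[n_{l-1},n_l+1)$. For a fixed pattern $(n_l)$, the number of such packets is Poisson. Its mean $\mu$ satisfies
\[
\mu\le\rho|\nu|+\eps H/4+q+1,\qquad \mu\le4h+q .
\]
By the Chernoff bound, it exceeds $\mu+\eps h/2+z$ with probability at most
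\[
e^{\gamma^2\mu-\gamma(\eps h/2+z)}\le e^{q-\gamma\eps h/4-\gamma z}.
\]
There are $\binom{4h+q+1}{q+1}\le C^qe^{\gamma\eps h/8}$ patterns, because $\binom{n+k}{k}\le e^{\beta n}(1-e^{-\beta})^{-k-1}$ for $\beta>0$. Summing over the patterns and over $h$ gives
\[
\Pr\{Z_I(0)>z+q+2\}\le C^qe^{-\gamma z},
\]
which proves the claim. The argument applies equally to $\eps/2$.
\end{IEEEproof}

\subsection{Analysis with one probe}

This subsection is deterministic and applies to any finite set of packets. Fix a route $[a,b]$ and links $x_0>x_1>x_2>\cdots$ with $x_0=b+1$ and $x_1=a$. For $i\ge1$, \emph{group} $i$ consists of the links $[x_i,x_{i-1})$, and $I_i=[x_{i+1},b]$.

Fix a set of packets, called \emph{long}, that includes every packet with a copy using both $x_{i+1}$ and $x_i$ for some $i\ge1$. Let $Q_i(u)$ be the number of copies of long packets waiting at links of $I_i$ at time $u$. Their total waiting there is $R(I_i)=\int Q_i$. Let $D(t')$ be the waiting on $[a,b]$ of a probe that enters link $a$ at time $t'$.

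\begin{lemma}\label{lem:key}
Let $w=D(t')>0$ and $t\in[t'-w,t']$. There are $i\ge1$ and $H$ with $w\le\theta^{i-2}H$ such that
\begin{equation}\label{eq:alt}
H\le\frac{1+Z_{I_i}(t)}{\eps}\quad\text{or}\quad
\int_{t-2H}^{t+2H}Q_i\ge3\eps^3H^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{The backward path.} Put $\tau_{b+1}=\tau=t'+w$. For $k\le b$, let $\tau_k\le\tau_{k+1}$ be the earliest time such that link $k$ transmits throughout $[\tau_k,\tau_{k+1})$. A packet that starts on link $k$ during this interval is \emph{on the path} at $k$.

Link $k$ is idle just before $\tau_k$. Hence a packet that arrives at $k$ before $\tau_k$ also starts before $\tau_k$, and it cannot be on the path at $k$ or downstream. Two facts follow.
\begin{itemize}
\item A packet on the path at $k$ that entered at link $j$ did so during $[\tau_j,\tau_{k+1})$.
\item No packet is on the path twice. A copy on the path at $k$ reaches $k+1$, if at all, before $\tau_{k+1}$. A copy in a later lap enters at a link beyond $k$, at a time before $\tau_{k+1}$.
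\end{itemize}

Let $T_i=\tau-\tau_{x_i}$. The second fact shows that the $T_i$ are bounded. A link is busy while the probe waits there. By backward induction, $\tau_k$ is therefore at most the arrival time of the probe at $k$, for $a\le k\le b$. In particular $T_1\ge w$, and the packets on the path in group $1$ are ahead of the probe.

\emph{The stopping rule.} Consider a packet on the path in group $g$, with start time $s$. Call it \emph{old} if it also used link $x_{g+1}$. Old packets are long. Call an old packet \emph{prompt} if it arrived at $x_{g+1}$ no earlier than
\[
s-\eps\max(w,\tau-s).
\]
For $i=1,2,\dots$, inspect the packets on the path in group $i$, in decreasing order of start time. Stop at the first prompt packet, and let $\ell$ be its link and $\sigma$ its start time. If group $i$ has none and $T_{i+1}\le(1+\eps)T_i$, stop with $\ell=x_i$ and $\sigma=\tau_{x_i}$. Otherwise continue with group $i+1$. The procedure ends, since the $T_i$ are bounded and $T_1>0$.

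Let $i$ be the final group, $T=\tau-\sigma$ and $H=\max(w,T)$. If $i\ge2$, then $T\ge T_{i-1}\ge(1+\eps)^{i-2}w$. Thus $w\le\theta^{i-2}H$ in all cases. We also have
\begin{equation}\label{eq:T}
T\ge(1-\eps)H .
\end{equation}
Indeed, $T\ge w$ unless we stopped at a prompt packet in group $1$. That packet reached link $a$ no later than the probe, so $\sigma\le t'+\eps H$ and $T\ge w-\eps H$. This gives \eqref{eq:T} whether $H=w$ or $H=T$.

\emph{Counting.} Retain the packets on the path with start times in $(\sigma,\tau-\eps H)$. Their transmissions cover $[\sigma+1,\tau-\eps H)$, so there are at least $T-\eps H-1$ of them. All are on the path at links $k\ge\ell$.

We claim that a retained packet entering at a link $j\in[x_{i+1},\ell]$ does so no earlier than $\sigma-\eps H$. If we stopped at the end of a group, its entry time is at least $\tau_j\ge\tau_{x_{i+1}}\ge\sigma-\eps T$. Suppose that we stopped at a prompt packet. The retained packet starts on link $\ell$ after $\sigma$, because it is on the path there or reaches $\ell+1$ no earlier than $\tau_{\ell+1}$. It is thus behind the prompt packet on all the links from $j$ to $\ell$. The prompt packet reached $j$ no earlier than $\sigma-\eps H$, and the claim follows.

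Define a staircase on $I_i$ by $\nu_k=\sigma-\eps H$ for $k\le\ell$ and $\nu_k=\tau_k$ for $k>\ell$. It has duration $T+\eps H$ and lies in $[t-2H,t+2H]$. By the claim and the first fact, it catches every retained packet that entered in $I_i$. By \eqref{eq:Z}, these number at most $\rho T+2\eps H+Z_{I_i}(t)$. The other retained packets are old. By \eqref{eq:T}, their number is at least
\[
(1-\rho)T-3\eps H-1-Z_{I_i}(t)\ge4\eps H-1-Z_{I_i}(t).
\]

If the first alternative in \eqref{eq:alt} fails, there are at least $3\eps H$ of them. None is prompt, and each has $\tau-s>\eps H$. Each therefore waits at links of $I_i$ throughout $[s-\eps^2H,s)$, which is contained in $[t-2H,t+2H]$. This gives the second alternative.
\end{IEEEproof}

We now integrate over the entry time. Let $U$ be a bounded interval and $r(t)\ge0$ a measurable offset, which will be zero until Section~\ref{sec:grid}. Where $D(t+r(t))>r(t)$, Lemma~\ref{lem:key} applies with $t'=t+r(t)$. Under the second alternative, $3\eps^3H^2\le R(I_i)$, so $H$ is bounded for each $i$ and Lemma~\ref{lem:cover} applies with $g=Q_i$. Summing over $i$ gives
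\begin{multline}\label{eq:key}
\int_UD(t+r(t))\,dt\le\int_Ur(t)\,dt\\
+C\sum_{i\ge1}\theta^i\Big(R(I_i)+\int_U\big(1+Z_{I_i}(t)\big)dt\Big).
\end{multline}

\subsection{Analysis with all flows}\label{sec:layers}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ring}]
Let $F$ be the number of flows and fix $\delta>0$. By independent marking, split each flow into Poisson \emph{strands} of rate $\delta$ and at most one strand of smaller rate. This does not change the network. There are at most $\Lambda/\delta+F$ strands, and at most $\rho/\delta+F$ use any one link.

We remove the strands in layers. Given the remaining strands, let $z_1$ be the first link that they use, or any link that they use in a ring. Choose a remaining strand through $z_j$ that reaches furthest downstream. Let $z_{j+1}$ be the first link beyond its end that is used by a remaining strand. Stop at the end of the chain, or when the next link would be at least $z_1+K$. Then remove the chosen strands, which form one layer.

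The links $z_j$ are the \emph{marks} of the layer. Extend them periodically in a ring, and mark all the padding links in a chain. By the greedy choice, no strand available for this layer contains two consecutive marks, except possibly across the point where a ring closes. No such strand contains three marks.

Each layer covers every link used by the remaining strands. Hence there are $L\le\rho/\delta+F$ layers. If layer $l$ has $n_l$ marks before the extension, then
\[
\sum_ln_l\le2(\Lambda/\delta+F).
\]
Let $\T X_l$ be the expected total waiting of the packets in the first $l$ layers, in the full network, and let $X_0=0$.

Consider the strand chosen at $z_j$ in layer $l$, with route $[a,b]$. Let $x_{i+1}$ be the third mark strictly upstream of $x_i$, for $i\ge1$. A strand using both links contains three marks, so it belongs to an earlier layer. We may therefore take the long packets to be those of the first $l-1$ layers. By the Mecke formula, \eqref{eq:key} and Lemma~\ref{lem:noise}, the expected total waiting of the strand is at most
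\begin{equation}\label{eq:strand}
C\delta\sum_{i\ge1}\theta^i\Big(\E R(I_i)+\T\big(1+m(I_i)\big)\Big).
\end{equation}

Here $I_i\subset[z_{j-3i-1},z_{j+2})$. As $j$ runs over the $n_l$ marks, these intervals cover each physical link at most $3i+3$ times. Summing \eqref{eq:strand} over the layer gives
\begin{equation}\label{eq:rec}
X_l\le(1+C\delta)X_{l-1}+C\del}
\end{equation}
```

The listing above broke off at the layer recursion. The complete paper follows.

```latex
\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Latency and timeliness in satellite rings and grids with fixed-length packets}
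\author{}
\maketitle

\begin{abstract}
Multi-hop satellite networks are often analyzed as networks of M/M/1 queues, where the queueing delay grows linearly with the number of hops. Status updates, however, usually have a fixed length, and then no product form is available. We consider first come first served links of equal rate with infinite buffers, fixed-length packets, and independent Poisson flows that may enter and leave at any satellite. We prove that, in a chain or ring with all link utilizations at most $\rho<1$, the end-to-end queueing delay averaged over all packets is bounded by a constant that depends only on $\rho$. The number of satellites, the route lengths and the traffic matrix are arbitrary. In a two-dimensional grid with dimension-order routing, the same average grows at most logarithmically with the size, and it is bounded for uniform traffic on shortest routes. The queueing part of the Age of Information, weighted by the flow rates, obeys the same bounds up to a factor logarithmic in the inverse update rate.
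\end{abstract}

\section{Introduction}

In a Low Earth Orbit constellation, a status update may cross many inter-satellite links before it reaches a ground station. Each satellite on the way adds traffic from its own coverage area and removes the traffic that has arrived. The satellites of one orbital plane form a ring, and the links between planes complete a grid. A basic design question is whether such a network can be run at a fixed utilization as it grows, without the queues spoiling the latency and the Age of Information (AoI) \cite{Kaul}.

Soret, Ravikanti and Popovski \cite{Soret} studied this question with M/M/1 queues in series, and \cite{Chiariotti} added cross traffic that leaves along the route. In that model a packet waits on average $\rho/(1-\rho)$ transmission times at every link of utilization $\rho$ \cite{Kelly}. Accordingly, the best utilization found in \cite{Soret} falls as hops are added. The model draws a new transmission time at every hop. A position report has a fixed length, so on identical links its transmission time never changes. The internal traffic is then no longer Poisson, and each queue depends on everything upstream of it.

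Several cases of the fixed-length problem are understood. If all packets leave at the last node, the average queueing delay is that of one M/D/1 queue \cite{Neely}. Exponential servers give an upper bound for Markovian routing, where the next link of a packet does not depend on its past \cite{Stamoulis,HBW}, and for rooted trees \cite{Mitz}. Harchol-Balter and Wolfe showed that this comparison can fail for general routes \cite{HBW}; see \cite{HB} for light traffic. For uniformly random destinations on arrays, Leighton \cite{Leighton} and Kahale and Leighton \cite{KL} proved that the expected queueing delay is bounded independently of the size. These are the results closest to ours. For general traffic, rings are stable under regulated inputs \cite{TG}, and stochastic network calculus gives bounds for chains that depend on the whole upstream network \cite{BNS}. Worst-case bounds that hold for every topology need a utilization of the order of the inverse hop count \cite{CLB}. We know of no earlier bound that is independent of both the size and the traffic matrix at every utilization below one.

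We prove such a bound for chains and rings with First Come First Served (FCFS) links of equal rate and Poisson flows. Averaged over all packets, the waiting time on the \emph{whole route} is at most a constant $C(\rho)$. The M/M/1 model can therefore underestimate the average latency by at most an additive constant. When the links are equally loaded and the routes are long, it overestimates it by an amount proportional to the number of hops. For grids with dimension-order routing we lose at most a logarithmic factor.

The proof traces busy periods backwards from a delayed packet and counts each interfering packet once. This device is borrowed from delay-sequence arguments \cite{Leighton,KL} and from the principle of paying multiplexing only once \cite{BNS}. We add two steps. The first is a stopping rule, which charges a large delay either to a local Poisson fluctuation or to nearby waiting by packets with longer routes. The second removes the flows in thin layers, starting with those that reach furthest, so that the charges add up to a bounded factor.

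The model is described in Section~\ref{sec:model}. Section~\ref{sec:ring} treats one orbital plane, Section~\ref{sec:grid} extends the analysis to the grid, and Section~\ref{sec:conclusions} lists what remains open.

\section{Setting up the model}\label{sec:model}

Every link transmits a packet in one unit of time, without errors, and has an infinite FCFS buffer and an arbitrary fixed propagation delay. Simultaneous arrivals are ordered by a fixed ranking of the inputs. A \emph{chain} has links $1,\dots,K$ in series. In a \emph{ring}, link $K$ is followed by link $1$. In a \emph{grid}, the satellites form a rectangular array, and each row and each column carries two rings, one in each direction.

There are finitely many flows. Flow $f$ generates packets as a Poisson process of rate $\lambda_f$, independently of the others, and $\Lambda=\sum_f\lambda_f$. In a chain or ring, its route is a fixed sequence of consecutive links, none used twice. In a grid, it is such a sequence in a row ring followed by one in a column ring, and either part may be empty. The flows using any one link have total rate at most $\rho<1$.

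We call the network \emph{stable} if it returns to the empty state in finite mean time. It is then regenerative and has a steady state. Let $d_f$ be the total transmission and propagation time of flow $f$, and $W_f$ its mean total waiting time. The mean latency of the flow is $d_f+W_f$, and the average queueing delay is
\begin{equation}
\bar W=\frac1\Lambda\sum_f\lambda_fW_f .
\end{equation}
The AoI of a flow is the time since its last delivered packet was generated. Its time average is $\bar\Delta_f$, which would equal $d_f+1/\lambda_f$ without queueing.

Throughout, $C$ denotes constants that depend only on $\rho$, and
\begin{equation}
\eps=\frac{1-\rho}{8},\qquad \theta=\frac1{1+\eps}.
\end{equation}

A \emph{probe} is one extra packet added to a flow at a given time. By the Mecke formula \cite[Thm.~4.1]{LP}, the expected total waiting of flow $f$ is $\lambda_f$ times the time integral of the expected waiting of a probe. The next lemma lets us compute this waiting in the network without the probe.

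\begin{lemma}\label{lem:probe}
Until a probe starts transmission on a link of its route, that link transmits exactly as it would without the probe.
\end{lemma}
\begin{IEEEproof}
On the first link this follows from causality and FCFS. On a later link of the same ring, a packet ahead of the probe was ahead on the previous link, or is newly generated, or comes from a row that the probe does not affect. When the probe turns into a column ring, the only input of that ring it can have affected is its own last row link. Hence no earlier input of the column has changed. Induction along the route completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:steady}
Let $Q(u)$ be the number of waiting packets. Suppose that, from some finite and possibly random initial population, $\E\int_0^{\T}Q(u)\,du\le B\T$ for all $\T$. Then the network is stable and $\sum_f\lambda_fW_f\le B$.
\end{lemma}
\begin{IEEEproof}
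The number of packets in transmission or propagation is bounded. By Fatou's lemma, the population almost surely returns below some finite level at arbitrarily late times. From a population of at most $q$, the network empties if no packet is generated during a time that depends only on $q$ and the network. So it empties almost surely, and by Markov's inequality it is empty for a positive expected fraction of the time. Each regeneration cycle has mean empty time $1/\Lambda$, so the mean cycle length is finite. The renewal-reward theorem, Fatou's lemma and Little's law give the bound.
\end{IEEEproof}

We also use a consequence of the Vitali covering lemma.

\begin{lemma}\label{lem:cover}
Let $g\ge0$, let $\kappa>0$, and let $H$ be positive and bounded on a set $E\subset\mathbb R$. If $\int_{t-2H(t)}^{t+2H(t)}g\ge\kappa H(t)^2$ for all $t\in E$, then $H\mathbf 1_E$ is dominated by a function with integral at most $24\kappa^{-1}\int g$.
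\end{lemma}
\begin{IEEEproof}
Select countably many disjoint intervals $[t_j-2H_j,t_j+2H_j]$, with $H_j=H(t_j)$, such that the interval of each $t\in E$ meets a selected one with $H(t)\le2H_j$. Then $|t-t_j|\le6H_j$. The function $\sum_j2H_j\mathbf 1\{|t-t_j|\le6H_j\}$ has integral $24\sum_jH_j^2\le24\kappa^{-1}\int g$.
\end{IEEEproof}

\section{Latency and age with traffic in one orbital plane}\label{sec:ring}

\begin{theorem}\label{thm:ring}
Every chain or ring of Section~\ref{sec:model} is stable and satisfies $\bar W\le C$, where $C$ depends only on $\rho$.
\end{theorem}

We work with finitely many packets, by switching the sources on only during $[0,\T]$. We give each link its own clock, shifted so that \emph{a packet arrives at link $k+1$ at the local time at which it starts on link $k$}. Local time then advances for a packet only while it waits. All times in the proof are local. Packets that share consecutive links cross them in the same order.

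Links are indexed by all the integers. A chain is padded with unused links. A ring is unrolled, so that link $k+K$ is a copy of link $k$, and each packet has one copy in each lap. An event at time $u$ on link $k$ appears on link $k+K$ at time $u-P$, where $P>0$ is the transmission and propagation time of a lap. For an interval $I$ of links, $m(I)$ is the total rate entering at the links of $I$, counted once in each lap.

\subsection{Counting the entering packets}

A \emph{staircase} on $I=[x,b]$ is a sequence of times $\nu_x\le\dots\le\nu_{b+1}$. Its duration is $|\nu|=\nu_{b+1}-\nu_x$. It \emph{catches} a packet if some copy enters at a link of $I$, at a time in $[\nu_k,\nu_{k+1})$ for some link $k\in I$ on the route of that copy. Let $N(\nu)$ be the number of distinct packets caught, and define
\begin{equation}\label{eq:Z}
Z_I(t)=\sup\big(N(\nu)-\rho|\nu|-\eps H\big)\ge0 .
\end{equation}
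The supremum is over all $H\ge0$ and all staircases on $I$ with times in $[t-2H,t+2H]$.

\begin{lemma}\label{lem:noise}
For Poisson entries, $\E[Z_I(t)^2]\le C(1+m(I))^2$. The same holds with $\eps/2$ in place of $\eps$ in \eqref{eq:Z}.
\end{lemma}
\begin{IEEEproof}
Take $t=0$ and $\gamma=\eps/16$. Split $I$ greedily into $q\le1+m(I)/\gamma$ segments, such that the rate entering a segment after its first link is at most $\gamma$. The flows meeting one segment have total rate at most $\rho+\gamma\le1$.

Let $h=\lceil H\rceil$, and let $n_0\le\dots\le n_q$ be the integer parts of the staircase times at the segment boundaries. For some $l$, each caught packet belongs to a flow meeting segment $l$ and enters during $[n_{l-1},n_l+1)$. For a fixed pattern $(n_l)$, the number of such packets is Poisson. Its mean $\mu$ satisfies
\[
\mu\le\rho|\nu|+\eps H/4+q+1,\qquad \mu\le4h+q .
\]
By the Chernoff bound, it exceeds $\mu+\eps h/2+z$ with probability at most
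\[
e^{\gamma^2\mu-\gamma(\eps h/2+z)}\le e^{q-\gamma\eps h/4-\gamma z}.
\]
There are $\binom{4h+q+1}{q+1}\le C^qe^{\gamma\eps h/8}$ patterns, because $\binom{n+k}{k}\le e^{\beta n}(1-e^{-\beta})^{-k-1}$ for $\beta>0$. Summing over the patterns and over $h$ gives
\[
\Pr\{Z_I(0)>z+q+2\}\le C^qe^{-\gamma z},
\]
which proves the claim. The argument applies equally to $\eps/2$.
\end{IEEEproof}

\subsection{Analysis with one probe}

This subsection is deterministic and applies to any finite set of packets. Fix a route $[a,b]$ and links $x_0>x_1>x_2>\cdots$ with $x_0=b+1$ and $x_1=a$. For $i\ge1$, \emph{group} $i$ consists of the links $[x_i,x_{i-1})$, and $I_i=[x_{i+1},b]$.

Fix a set of packets, called \emph{long}, that includes every packet with a copy using both $x_{i+1}$ and $x_i$ for some $i\ge1$. Let $Q_i(u)$ be the number of copies of long packets waiting at links of $I_i$ at time $u$. Their total waiting there is $R(I_i)=\int Q_i$. Let $D(t')$ be the waiting on $[a,b]$ of a probe that enters link $a$ at time $t'$.

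\begin{lemma}\label{lem:key}
Let $w=D(t')>0$ and $t\in[t'-w,t']$. There are $i\ge1$ and $H$ with $w\le\theta^{i-2}H$ such that
\begin{equation}\label{eq:alt}
H\le\frac{1+Z_{I_i}(t)}{\eps}\quad\text{or}\quad
\int_{t-2H}^{t+2H}Q_i\ge3\eps^3H^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{The backward path.} Put $\tau_{b+1}=\tau=t'+w$. For $k\le b$, let $\tau_k\le\tau_{k+1}$ be the earliest time such that link $k$ transmits throughout $[\tau_k,\tau_{k+1})$. A packet that starts on link $k$ during this interval is \emph{on the path} at $k$.

Link $k$ is idle just before $\tau_k$. Hence a packet that arrives at $k$ before $\tau_k$ also starts before $\tau_k$, and it cannot be on the path at $k$ or downstream. Two facts follow.
\begin{itemize}
\item A packet on the path at $k$ that entered at link $j$ did so during $[\tau_j,\tau_{k+1})$.
\item No packet is on the path twice. A copy on the path at $k$ reaches $k+1$, if at all, before $\tau_{k+1}$. A copy in a later lap enters at a link beyond $k$, at a time before $\tau_{k+1}$.
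\end{itemize}

Let $T_i=\tau-\tau_{x_i}$. The second fact shows that the $T_i$ are bounded. A link is busy while the probe waits there. By backward induction, $\tau_k$ is therefore at most the arrival time of the probe at $k$, for $a\le k\le b$. In particular $T_1\ge w$, and the packets on the path in group $1$ are ahead of the probe.

\emph{The stopping rule.} Consider a packet on the path in group $g$, with start time $s$. Call it \emph{old} if it also used link $x_{g+1}$. Old packets are long. Call an old packet \emph{prompt} if it arrived at $x_{g+1}$ no earlier than
\[
s-\eps\max(w,\tau-s).
\]
For $i=1,2,\dots$, inspect the packets on the path in group $i$, in decreasing order of start time. Stop at the first prompt packet, and let $\ell$ be its link and $\sigma$ its start time. If group $i$ has none and $T_{i+1}\le(1+\eps)T_i$, stop with $\ell=x_i$ and $\sigma=\tau_{x_i}$. Otherwise continue with group $i+1$. The procedure ends, since the $T_i$ are bounded and $T_1>0$.

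Let $i$ be the final group, $T=\tau-\sigma$ and $H=\max(w,T)$. If $i\ge2$, then $T\ge T_{i-1}\ge(1+\eps)^{i-2}w$. Thus $w\le\theta^{i-2}H$ in all cases. We also have
\begin{equation}\label{eq:T}
T\ge(1-\eps)H .
\end{equation}
Indeed, $T\ge w$ unless we stopped at a prompt packet in group $1$. That packet reached link $a$ no later than the probe, so $\sigma\le t'+\eps H$ and $T\ge w-\eps H$. This gives \eqref{eq:T} whether $H=w$ or $H=T$.

\emph{Counting.} Retain the packets on the path with start times in $(\sigma,\tau-\eps H)$. Their transmissions cover $[\sigma+1,\tau-\eps H)$, so there are at least $T-\eps H-1$ of them. All are on the path at links $k\ge\ell$.

We claim that a retained packet entering at a link $j\in[x_{i+1},\ell]$ does so no earlier than $\sigma-\eps H$. If we stopped at the end of a group, its entry time is at least $\tau_j\ge\tau_{x_{i+1}}\ge\sigma-\eps T$. Suppose that we stopped at a prompt packet. The retained packet starts on link $\ell$ after $\sigma$, because it is on the path there or reaches $\ell+1$ no earlier than $\tau_{\ell+1}$. It is thus behind the prompt packet on all the links from $j$ to $\ell$. The prompt packet reached $j$ no earlier than $\sigma-\eps H$, and the claim follows.

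Define a staircase on $I_i$ by $\nu_k=\sigma-\eps H$ for $k\le\ell$ and $\nu_k=\tau_k$ for $k>\ell$. It has duration $T+\eps H$ and lies in $[t-2H,t+2H]$. By the claim and the first fact, it catches every retained packet that entered in $I_i$. By \eqref{eq:Z}, these number at most $\rho T+2\eps H+Z_{I_i}(t)$. The other retained packets are old. By \eqref{eq:T}, their number is at least
\[
(1-\rho)T-3\eps H-1-Z_{I_i}(t)\ge4\eps H-1-Z_{I_i}(t).
\]

If the first alternative in \eqref{eq:alt} fails, there are at least $3\eps H$ of them. None is prompt, and each has $\tau-s>\eps H$. Each therefore waits at links of $I_i$ throughout $[s-\eps^2H,s)$, which is contained in $[t-2H,t+2H]$. This gives the second alternative.
\end{IEEEproof}

We now integrate over the entry time. Let $U$ be a bounded interval and $r(t)\ge0$ a measurable offset, which will be zero until Section~\ref{sec:grid}. Where $D(t+r(t))>r(t)$, Lemma~\ref{lem:key} applies with $t'=t+r(t)$. Under the second alternative, $3\eps^3H^2\le R(I_i)$, so $H$ is bounded for each $i$ and Lemma~\ref{lem:cover} applies with $g=Q_i$. Summing over $i$ gives
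\begin{multline}\label{eq:key}
\int_UD(t+r(t))\,dt\le\int_Ur(t)\,dt\\
+C\sum_{i\ge1}\theta^i\Big(R(I_i)+\int_U\big(1+Z_{I_i}(t)\big)dt\Big).
\end{multline}

\subsection{Analysis with all flows}\label{sec:layers}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ring}]
Let $F$ be the number of flows and fix $\delta>0$. By independent marking, split each flow into Poisson \emph{strands} of rate $\delta$ and at most one strand of smaller rate. This does not change the network. There are at most $\Lambda/\delta+F$ strands, and at most $\rho/\delta+F$ use any one link.

We remove the strands in layers. Given the remaining strands, let $z_1$ be the first link that they use, or any link that they use in a ring. Choose a remaining strand through $z_j$ that reaches furthest downstream. Let $z_{j+1}$ be the first link beyond its end that is used by a remaining strand. Stop at the end of the chain, or when the next link would be at least $z_1+K$. Then remove the chosen strands, which form one layer.

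The links $z_j$ are the \emph{marks} of the layer. Extend them periodically in a ring, and mark all the padding links in a chain. By the greedy choice, no strand available for this layer contains two consecutive marks, except possibly across the point where a ring closes. No such strand contains three marks.

Each layer covers every link used by the remaining strands. Hence there are $L\le\rho/\delta+F$ layers. If layer $l$ has $n_l$ marks before the extension, then
\[
\sum_ln_l\le2(\Lambda/\delta+F).
\]
Let $\T X_l$ be the expected total waiting of the packets in the first $l$ layers, in the full network, and let $X_0=0$.

Consider the strand chosen at $z_j$ in layer $l$, with route $[a,b]$. Let $x_{i+1}$ be the third mark strictly upstream of $x_i$, for $i\ge1$. A strand using both links contains three marks, so it belongs to an earlier layer. We may therefore take the long packets to be those of the first $l-1$ layers. By the Mecke formula, \eqref{eq:key} and Lemma~\ref{lem:noise}, the expected total waiting of the strand is at most
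\begin{equation}\label{eq:strand}
C\delta\sum_{i\ge1}\theta^i\Big(\E R(I_i)+\T\big(1+m(I_i)\big)\Big).
\end{equation}

Here $I_i\subset[z_{j-3i-1},z_{j+2})$. As $j$ runs over the $n_l$ marks, these intervals cover each physical link at most $3i+3$ times. Summing \eqref{eq:strand} over the layer gives
\begin{equation}\label{eq:rec}
X_l\le(1+C\delta)X_{l-1}+C\delta\,(n_l+\Lambda).
\end{equation}
Consequently,
\[
X_L\le(1+C\delta)^L\,C\delta\Big(\sum_ln_l+L\Lambda\Big).
\]
The left side does not depend on $\delta$. Letting $\delta\to0$ yields $X_L\le3Ce^{C}\Lambda$. Switching the sources off does not change the waiting accumulated before time $\T$, so Lemma~\ref{lem:steady} completes the proof.
\end{IEEEproof}

\subsection{Individual flows and Age of Information}

The average over packets cannot be dropped from Theorem~\ref{thm:ring}. Suppose that one flow crosses a whole chain, and that each link also carries a one-hop flow of rate $\rho/2$. At each link, a one-hop packet has arrived in the preceding half unit of time with probability $1-e^{-\rho/4}$. The through flow thus waits at least $K(1-e^{-\rho/4})/2$ on average. With symmetric traffic, however, every flow can be bounded.

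\begin{corollary}\label{cor:sym}
Suppose that a ring and its traffic are invariant under rotation, and let $\bar h$ be the mean number of hops of a packet. A flow with $h$ hops satisfies $W_f\le C(1+h/\bar h)$.
\end{corollary}
\begin{IEEEproof}
In \eqref{eq:key}, declare all packets long and put $x_{i+1}=x_i-1$ for $i\ge1$. Then $I_i$ has $h+i$ links. By symmetry and the bound on $X_L$, both $m(I_i)$ and $\E R(I_i)/\T$ are at most $C(h+i)\Lambda/K$. Since $\Lambda\bar h\le\rho K$, the result follows as $\T\to\infty$.
\end{IEEEproof}

The AoI also depends on the correlation between waiting and interarrival times, which is the difficult term in \cite{Soret,Chiariotti}. The covering lemma bounds it.

\begin{proposition}\label{prop:age}
In a stable chain, ring or grid, every flow that uses a link satisfies
\begin{equation}\label{eq:age}
0\le\bar\Delta_f-d_f-\frac1{\lambda_f}\le\Big(48+2\ln\frac1{\lambda_f}\Big)W_f+2 .
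\end{equation}
\end{proposition}
\begin{IEEEproof}
Let the first packet of the flow after time $s$ be generated at $s+v(s)$ and wait $w(s)$ in total. The usual area formula \cite{Kaul} states that $\bar\Delta_f$ is the time average of $d_f+v+w$. Here $v$ is exponential with mean $1/\lambda_f$. Put $A=2\ln(1/\lambda_f)$ and split the average of $w$ into three parts.

The times with $w\le v\le A/\lambda_f$ contribute at most $AW_f$, because each packet accounts for at most $A/\lambda_f$ of such time. The times with $w\le v$ and $v>A/\lambda_f$ contribute at most $(1+A)e^{-A}/\lambda_f\le2$.

Suppose that $w>v$, and let $D$ denote the end-to-end waiting of a probe. A probe generated at $s+v+u$, with $0<u<w$, is delivered after the packet and so waits at least $w-u$. Hence $\int_s^{s+2w}D\ge w^2/2$. The mean of $D$ is $W_f$. Apply Lemma~\ref{lem:cover} to these times in $[0,\T]$ with $w\le B$, and let $\T\to\infty$ and then $B\to\infty$. They contribute at most $48W_f$.
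\end{IEEEproof}

With $\lambda_{\min}=\min_f\lambda_f$, Theorem~\ref{thm:ring} and \eqref{eq:age} give, for every chain or ring,
\begin{equation}\label{eq:avgage}
\sum_f\frac{\lambda_f}{\Lambda}\Big(\bar\Delta_f-d_f-\frac1{\lambda_f}\Big)\le C\Big(1+\ln\frac1{\lambda_{\min}}\Big).
\end{equation}

\section{Latency and age with traffic across orbital planes}\label{sec:grid}

In a grid, the packets entering a column have already queued in a row, so they are not Poisson. Let $\Lambda_*$ be the largest total rate of the flows using any one row ring, and put $M=2+\Lambda_*$.

\begin{theorem}\label{thm:grid}
Every grid of Section~\ref{sec:model} is stable and satisfies $\bar W\le C\ln M$, where $C$ depends only on $\rho$.
\end{theorem}

With $n$ satellites in a row, $\Lambda_*\le\rho n$, so $\bar W=O(\ln n)$ for every traffic matrix. For uniform traffic on shortest routes, the packets using a row ring cross at least $n/4$ of its links on average. Then $\Lambda_*\le4$ and $\bar W$ is bounded. By Proposition~\ref{prop:age}, \eqref{eq:avgage} holds in a grid with an extra factor $\ln M$.

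\subsection{Analysis of the rows}

Different rows are independent, and they are stable by Theorem~\ref{thm:ring}. We take them in steady state. The row waiting time $r_f$ of a packet of flow $f$ satisfies
\begin{equation}\label{eq:rows}
\sum_f\lambda_f\E r_f\le C\Lambda,\qquad \E[r_f^2]\le CM^2 .
\end{equation}
The first bound is Theorem~\ref{thm:ring}. For the second, use Lemma~\ref{lem:key} with $x_{i+1}$ one lap upstream of $x_i$. No packet needs to be long, so the first alternative holds and $D(t)\le C\sum_i\theta^i(1+Z_{I_i}(t))$. Since $m(I_i)\le(i+1)\Lambda_*$, Lemma~\ref{lem:noise} gives $\E[D(t)^2]\le CM^2$, uniformly in $t$ and $\T$. Fatou's lemma transfers this to the steady state.

Fix a column ring, with its local clocks. The \emph{nominal} entry time of a packet is its actual entry time minus its row waiting. The nominal entries of the flows are independent Poisson processes. Let $Y_k(u)$ be the number of packets entering at link $k$ with nominal time before $u$ and actual time at least $u$. These processes are stationary. They are independent over the links of one lap, which belong to different rows.

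Let $m_k$ be the rate entering at $k$, let $y_k=\E Y_k$, and write $y(I)=\sum_{k\in I}y_k$. By Little's law, $y_k=\sum\lambda_f\E r_f$, summed over the flows entering at $k$.

Turning packets reach link $k$ over two row links, so at most two enter per unit of time. If $Y_k(u)=q$, their remaining times until entry sum to at least $(q^2-2q)/4$. The mean of this sum is $\sum\lambda_f\E[r_f^2]/2$. By \eqref{eq:rows},
\begin{equation}\label{eq:Y2}
\E[Y_k^2]\le CM^2m_k .
\end{equation}

\subsection{Analysis of the columns}

We admit to the column only the packets generated during $[0,\T]$, and define $Z_I$ by \eqref{eq:Z} with their actual entry times.

\begin{lemma}\label{lem:col}
If $I$ has at most $p$ laps of links, for an integer $p\ge1$, then
\[
\E Z_I(t)\le C\Big(1+p\,\big(m(I)+y(I)\big)\ln M\Big).
\]
\end{lemma}
\begin{IEEEproof}
Consider a caught packet that enters at $k$. Either it is also caught with its nominal time, or it is counted in $Y_k(\nu_k)$. By Lemma~\ref{lem:noise} with $\eps/2$, it suffices to bound the mean of
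\[
V=\sup\Big(\sum_{k\in I}Y_k(\nu_k)-\frac{\eps H}{2}\Big),
\]
with the supremum as in \eqref{eq:Z}.

For $x=1,2,4,\dots$, put
\[
\eta_x=\begin{cases}c\eps/(p\ln M),&x\le8M^2,\\ c\eps M/(p\sqrt x),&x>8M^2,\end{cases}
\]
where the absolute constant $c>0$ is small enough that $p\sum_x\eta_x\le\eps/2$. Split $I$ into at most $p$ intervals $J$ of at most one lap each. Every integer $Y\ge0$ satisfies $Y\le\sum_xx\mathbf 1\{Y\ge x\}$. Thus $V\le\sum_J\sum_xG_{J,x}$, where
\[
G_{J,x}=\sup\big(x\,\#\{k\in J:Y_k(\nu_k)\ge x\}-\eta_xH\big).
\]

Divide time into cells of length $x/8$. Let $\pi_{k,x}$ be the probability that $Y_k\ge x$ somewhere in a given cell, and let $\mu_x=\sum_{k\in J}\pi_{k,x}$. For $x\ge8$, at most $2(x/8+1)\le x/2$ packets turn at $k$ during a cell. Looking at the end of the cell gives $\pi_{k,x}\le\Pr\{Y_k\ge x/2\}$. For $x<8$ we have $\pi_{k,x}\le y_k+m_k$. Together with \eqref{eq:Y2}, this yields
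\begin{equation}\label{eq:mu}
\begin{gathered}
\sum_xx\mu_x\le C\big(m(J)+y(J)\big),\\
x\mu_x\le CM^2m(J)/x\qquad(x\ge8).
\end{gathered}
\end{equation}

A staircase with $q$ counted links gives a positive value in $G_{J,x}$ only if $H<qx/\eta_x$. Its times then lie in a fixed collection of at most $32q/\eta_x+2$ cells, in nondecreasing order. There are at most $(100/\eta_x)^q$ ways to assign cells to the $q$ links. By independence, such a staircase exists with probability at most $\beta^q/q!$, where $\beta=100\mu_x/\eta_x$.

The largest such $q$, taken as zero if none exists, therefore has mean at most $C\beta$. For $\beta\le1$, use $\sum_qq\beta^q/q!\le e\beta$. For $\beta>1$, use $\beta^q/q!\le(e/6)^q$ when $q>6\beta$. It follows that $\E G_{J,x}\le Cx\mu_x/\eta_x$.

By \eqref{eq:mu}, the levels $x\le8M^2$ contribute at most $Cp(m(J)+y(J))\ln M$. The others contribute at most
\[
CpM\,m(J)\sum_{x>8M^2}x^{-1/2}\le Cp\,m(J).
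\]
Summing over $J$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:grid}]
Let $m_c$ and $y_c$ be the sums of $m_k$ and $y_k$ over one lap of the column ring. Form strands and layers from the column parts of the routes, as in Section~\ref{sec:layers}. Let $\T X_l$ be the expected column waiting of the first $l$ layers.

A probe with nominal entry time $t$ enters at $t+r(t)$, where $r(t)$ is its row waiting. By Lemma~\ref{lem:probe}, its column waiting is $D(t+r(t))$, computed without the probe. We apply the Mecke formula and \eqref{eq:key} with this offset. The interval $I_i$ has at most $3i+3$ laps, so Lemma~\ref{lem:col} adds only a polynomial factor in $i$. The recursion \eqref{eq:rec} becomes
\begin{multline*}
X_l\le(1+C\delta)X_{l-1}+\sum_{f\in\text{layer }l}\lambda_f\E r_f\\
+C\delta\big(n_l+(m_c+y_c)\ln M\big).
\end{multline*}
Over all the layers, the middle terms sum to $y_c$. Iterating and letting $\delta\to0$ gives $X_L\le C(m_c+y_c)\ln M$.

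Over all column rings, the $m_c$ sum to at most $\Lambda$, and the $y_c$ sum to at most $C\Lambda$ by \eqref{eq:rows}. Until time $\T$, our system agrees with the grid started with stationary rows and empty columns, in which the initial packets are discarded on leaving their rows. Lemma~\ref{lem:steady} applies with $B=C\Lambda\ln M$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

With fixed-length packets, Poisson flows and FCFS links of equal rate, queueing delay does not accumulate along a chain or ring when averaged over the packets. This holds for every traffic matrix at every utilization below one. In a grid with dimension-order routing, it accumulates at most logarithmically. The linear queueing term of the M/M/1 model, which drives the best utilization down as hops are added, is thus absent from the average latency. By \eqref{eq:age}, the same is true of the rate-weighted AoI, up to a logarithm of the inverse update rate.

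Our constant grows exponentially in a power of $1/(1-\rho)$, so the results determine how the delay scales but are not dimensioning formulas. We do not know whether the logarithms in Theorem~\ref{thm:grid} and \eqref{eq:avgage} are needed. We have not bounded the mean queue at each individual link under asymmetric traffic. Unequal link rates and packet losses also remain open.

\begin{thebibliography}{15}

\bibitem{Kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{Soret}
B.~Soret, S.~Ravikanti, and P.~Popovski, ``Latency and timeliness in multi-hop satellite networks,'' arXiv:1910.12767, 2019.

\bibitem{Chiariotti}
F.~Chiariotti, O.~Vikhrova, B.~Soret, and P.~Popovski, ``Age of information in multihop connections with tributary traffic and no preemption,'' \emph{IEEE Trans. Commun.}, vol.~70, no.~10, pp.~6718--6733, 2022.

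\bibitem{Kelly}
F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{Neely}
M.~J. Neely, C.~E. Rohrs, and E.~Modiano, ``Equivalent models for queueing analysis of deterministic service time tree networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~10, 2005.

\bibitem{Stamoulis}
G.~D. Stamoulis and J.~N. Tsitsiklis, ``The efficiency of greedy routing in hypercubes and butterflies,'' \emph{IEEE Trans. Commun.}, vol.~42, no.~11, 1994.

\bibitem{HBW}
M.~Harchol-Balter and D.~Wolfe, ``Bounding delays in packet-routing networks,'' in \emph{Proc. ACM STOC}, 1995.

\bibitem{Mitz}
M.~Mitzenmacher, ``Constant time per edge is optimal on rooted tree networks,'' \emph{Distrib. Comput.}, vol.~10, pp.~189--197, 1997.

\bibitem{HB}
M.~Harchol-Balter, ``Bounding delays in packet-routing networks with light traffic,'' Univ. of California, Berkeley, Tech. Rep. UCB/CSD-95-885, 1995.

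\bibitem{Leighton}
F.~T. Leighton, ``Average case analysis of greedy routing algorithms on arrays,'' in \emph{Proc. ACM SPAA}, 1990.

\bibitem{KL}
N.~Kahale and T.~Leighton, ``Greedy dynamic routing on arrays,'' \emph{J. Algorithms}, vol.~29, no.~2, 1998.

\bibitem{TG}
L.~Tassiulas and L.~Georgiadis, ``Any work-conserving policy stabilizes the ring with spatial re-use,'' \emph{IEEE/ACM Trans. Netw.}, vol.~4, no.~2, 1996.

\bibitem{BNS}
A.~Bouillard, P.~Nikolaus, and J.~Schmitt, ``Unleashing the power of paying multiplexing only once in stochastic network calculus,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~6, no.~2, 2022.

\bibitem{CLB}
A.~Charny and J.-Y. Le~Boudec, ``Delay bounds in a network with aggregate scheduling,'' in \emph{Proc. Quality of Future Internet Services}, 2000.

\bibitem{LP}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

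\end{thebibliography}

\end{document}
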